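\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\def\qed{{\hfill$\square$\medskip}}

\begin{document}
\begin{center}
{\Large \bf A short proof of the Kapela--Zgliczy\'nski bound for
perturbations of ODEs}

\vskip 0.5cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the block-wise bound of Kapela and
Zgliczy\'nski for the effect of a bounded measurable control on a
$C^1$ ODE. The bound holds while the solutions stay in a convex set
on which the Jacobian and the perturbation have been estimated. The
proof examines a single point of contact with a tube. It uses no
differentiation almost everywhere, no convexity of the logarithmic
norm and no comparison theorem.
\end{abstract}

\section{Introduction}

The aim of this note is to simplify the proof of the main theorem of
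Kapela and Zgliczy\'nski \cite[Thm.~9]{KZ}, on which their algorithm
for the rigorous integration of differential inclusions is based.

The theorem compares solutions of the two problems
\begin{align}
  x'(t)&=f(x(t),y_c), & x(t_0)&=x_0, \label{eq:unpert}\\
  \bar x'(t)&=f(\bar x(t),y(t)), & \bar x(t_0)&=\bar x_0,
  \label{eq:pert}
\end{align}
where $f:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}^n$ is $C^1$,
$y_c$ is a constant and $y$ is bounded and measurable. The phase
space is split into blocks. On a convex set containing both
solutions, a matrix $J$ bounds the logarithmic norms of the diagonal
blocks of $\partial f/\partial x$ and the norms of the other blocks,
and a vector $C$ bounds the perturbation. The conclusion is that the
norms of the blocks of $x-\bar x$ stay below the solution of
$r'=Jr+C$ which starts from their initial values.

For one block this is the classical estimate of Dahlquist \cite{D}
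and Lozinskii \cite{L}. Block estimates for linear equations were
obtained by Hewer \cite{H}. Bounds of this kind are now used in
reachability analysis \cite{AM}, in symbolic control \cite{RWR} and
for dissipative PDEs \cite{WZ}.

The proof in \cite{KZ} passes through a differential inequality for
the norms, and so do the shorter arguments of contraction theory (see
\cite{DJB,HC}). This inequality has to be derived and then
integrated. As $y$ is only measurable, it holds only almost
everywhere.

We avoid it. If $x-\bar x$ leaves the tube with radii $r(t)$, we
widen the tube until it just contains the curve, and fix one linear
functional supporting it at a point of contact. Applied to the
integral equation, this functional shows that the curve was outside
the wider tube a moment earlier. Apart from elementary calculus and
the linearity and monotonicity of the integral, we need only the
existence of a supporting hyperplane to a ball in $\mathbb{R}^k$.

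The ingredients are known. Contact arguments are a standard tool for
differential inequalities \cite{W}, and one closes the proof of
\cite[Lemma~8]{KZ}. For their use with linear functionals and for
invariant sets see \cite{V,RW}, and for tubes described by support
functions see \cite{VHC}. Our Lemma~\ref{lem:contact} combines the
easy half of Lumer's formula for the logarithmic norm
\cite[Lemma~12]{Lu} with the scalar mean value theorem, used as in
\cite[Sec.~4.3.1]{BEFB} and \cite[Prop.~1]{HC}. The splittings
(\ref{eq:split}) come from \cite{KZ}. Our contribution is only to
run the contact argument directly on the two nonlinear integral
equations, which makes the other steps unnecessary.

Section~\ref{sec:lognorm} contains the one lemma we need. In
Section~\ref{sec:bound} we prove the theorem together with its
variant \cite[Thm.~10]{KZ}. These two sections form the whole proof.
In Section~\ref{sec:cases} we read off the cases used in the
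algorithm, and in Section~\ref{sec:disc} we compare the proof with
the earlier ones.

\subsection{Notation}

We fix a decomposition $\mathbb{R}^n=\bigoplus_{i=1}^d
\mathbb{R}^{n_i}$ and an arbitrary norm on each summand. The blocks
of a vector $v$ and of a matrix $A$ are $v_i$ and $A_{ij}$. Linear
maps and functionals carry the induced norms. We put
\[
  |v|=(\|v_1\|,\dots,\|v_d\|)\in\mathbb{R}^d,\qquad
  \mathbf{1}=(1,\dots,1)\in\mathbb{R}^d .
\]
Inequalities between vectors, strict or not, are meant in every
component.

A \emph{weak solution} of (\ref{eq:pert}) is a continuous function
satisfying
\begin{equation}
  \bar x(t)=\bar x_0+\int_{t_0}^t f(\bar x(s),y(s))\,ds,
  \label{eq:weak}
\end{equation}
and likewise for (\ref{eq:unpert}). The definition in \cite{KZ} also
asks for absolute continuity, which follows from (\ref{eq:weak}) and
which we do not use.

\subsection{A warning about the statement}

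In \cite[Thms.~9 and 10]{KZ} the initial error is printed as
$x_0-\bar x_0$. This is a misprint for $|x_0-\bar x_0|$, which is
what the proof there gives. The signed version already fails at
$t=t_0$ for $n=1$ and $x_0<\bar x_0$. We prove the corrected
statement.

\section{A lemma on logarithmic norms}
\label{sec:lognorm}

The \emph{logarithmic norm} of a square matrix $B$ is
\[
  \mu(B)=\lim_{\epsilon\to0^+}\frac{\|I+\epsilon B\|-1}{\epsilon}.
\]
The limit exists, being a one-sided derivative of the convex function
$\epsilon\mapsto\|I+\epsilon B\|$. We use nothing about $\mu$ beyond
this definition.

\begin{definition}
A matrix $J\in\mathbb{R}^{d\times d}$ \emph{dominates}
$A\in\mathbb{R}^{n\times n}$ if $J_{ii}\geq\mu(A_{ii})$ for all $i$
and $J_{ij}\geq\|A_{ij}\|$ for all $i\neq j$.
\end{definition}

\begin{lemma}
\label{lem:contact}
Let $g:\mathbb{R}^n\to\mathbb{R}^n$ be $C^1$ and let $J$ dominate
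$Dg$ at every point of the segment joining $a$ and $b$. Assume that
$|a-b|\leq R$, where $R\in\mathbb{R}^d$, and that $\ell$ is a linear
functional on $\mathbb{R}^{n_i}$ with $\|\ell\|\leq1$ and
$\ell(a_i-b_i)=R_i$. Then
\[
  \ell\bigl(g_i(a)-g_i(b)\bigr)\leq (JR)_i .
\]
\end{lemma}
\textbf{Proof:} Put $v=a-b$. The mean value theorem for the real
function $s\mapsto\ell(g_i(b+sv))$ gives a point $\xi$ of the segment
such that, with $A=Dg(\xi)$,
\[
  \ell\bigl(g_i(a)-g_i(b)\bigr)=\sum_j\ell(A_{ij}v_j).
\]
For $j\neq i$ we have $\ell(A_{ij}v_j)\leq\|A_{ij}\|\,\|v_j\|\leq
J_{ij}R_j$. For $j=i$ and $\epsilon>0$,
\[
  R_i+\epsilon\,\ell(A_{ii}v_i)
  =\ell\bigl((I+\epsilon A_{ii})v_i\bigr)
  \leq\|I+\epsilon A_{ii}\|\,R_i .
\]
Subtracting $R_i$, dividing by $\epsilon$ and letting
$\epsilon\to0^+$ we get $\ell(A_{ii}v_i)\leq\mu(A_{ii})R_i\leq
J_{ii}R_i$. \qed

\section{The bound for perturbed solutions}
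\label{sec:bound}

Case (A) below is \cite[Thm.~9]{KZ} and case (B) is
\cite[Thm.~10]{KZ}. That paper also assumes that $[W_1]$, $[W_2]$ are
compact and that $[W_1]$, $[W_y]$ are convex, but this is not needed.

\begin{theorem}
\label{thm:main}
Let $h>0$, let $f:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}^n$ be
$C^1$, let $y_c\in[W_y]\subset\mathbb{R}^m$, and let
$y:[t_0,t_0+h]\to[W_y]$ be bounded and measurable.

Let $[W_1]\subset[W_2]\subset\mathbb{R}^n$ with $[W_2]$ convex, and
let $x:[t_0,t_0+h]\to[W_1]$ and $\bar x:[t_0,t_0+h]\to[W_2]$ be weak
solutions of (\ref{eq:unpert}) and (\ref{eq:pert}).

Suppose that $J\in\mathbb{R}^{d\times d}$ and $C\in\mathbb{R}^d$
satisfy one of the following conditions.
\begin{itemize}
\item[(A)] $J$ dominates $\frac{\partial f}{\partial x}$ on
  $[W_2]\times[W_y]$, and $|f(p,y_c)-f(p,w)|\leq C$ for all
  $p\in[W_1]$, $w\in[W_y]$.
\item[(B)] $J$ dominates $\frac{\partial f}{\partial x}$ on
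  $[W_2]\times\{y_c\}$, and $|f(p,y_c)-f(p,w)|\leq C$ for all
  $p\in[W_2]$, $w\in[W_y]$.
\end{itemize}
Then for all $t\in[t_0,t_0+h]$
\begin{equation}
  |x(t)-\bar x(t)|\leq e^{J(t-t_0)}|x_0-\bar x_0|
  +\int_{t_0}^t e^{J(t-s)}C\,ds. \label{eq:main}
\end{equation}
\end{theorem}
\textbf{Proof:} Let $z=x-\bar x$ and let $r(t)$ be the right-hand
side of (\ref{eq:main}), so that $r'=Jr+C$ and $r(t_0)=|z(t_0)|$. Fix
a number $K$ larger than every row sum of $J$. By continuity, the
maximum
\[
  M=\max_{1\leq j\leq d}\ \max_{t_0\leq t\leq t_0+h}
  e^{-Kt}\bigl(\|z_j(t)\|-r_j(t)\bigr)
\]
is attained at some $j=i$, $t=\tau$. Suppose that (\ref{eq:main})
fails. Then $M>0$, hence $\tau>t_0$, and the $C^1$ function
$R(t)=r(t)+Me^{Kt}\mathbf{1}$ satisfies
\begin{equation}
  |z|\leq R,\qquad \|z_i(\tau)\|=R_i(\tau),\qquad R'>JR+C.
  \label{eq:tube}
\end{equation}
The last inequality holds because
$R'-JR-C=Me^{Kt}(K\mathbf{1}-J\mathbf{1})$.

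A hyperplane supporting the ball of radius $R_i(\tau)$ at the point
$z_i(\tau)$ gives a linear functional $\ell$ with $\|\ell\|\leq1$ and
$\ell(z_i(\tau))=R_i(\tau)$; if the radius is zero, take $\ell=0$.
Put $a=x(\tau)$, $b=\bar x(\tau)$, and for $w\in[W_y]$ write
$f(a,y_c)-f(b,w)$ as
\begin{equation}
\begin{aligned}
  &\bigl[f(a,w)-f(b,w)\bigr]+\bigl[f(a,y_c)-f(a,w)\bigr]
    &&\text{in case (A)},\\
  &\bigl[f(a,y_c)-f(b,y_c)\bigr]+\bigl[f(b,y_c)-f(b,w)\bigr]
    &&\text{in case (B)}.
\end{aligned}
\label{eq:split}
\end{equation}
The segment joining $a$ and $b$ lies in $[W_2]$, so
Lemma~\ref{lem:contact} applies to the first bracket. The $i$-th
block of the second bracket has norm at most $C_i$. Therefore, for
all $w\in[W_y]$,
\[
  \ell\bigl(f_i(a,y_c)-f_i(b,w)\bigr)\leq (JR(\tau))_i+C_i
  <c<R_i'(\tau),
\]
where the number $c$ exists by (\ref{eq:tube}) and does not depend on
$w$.

The functions $x$, $\bar x$, $R'$ are continuous, $y$ is bounded, and
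$f$ is uniformly continuous on bounded sets. Hence there is
$\sigma\in[t_0,\tau)$ such that
\[
  \ell\bigl(f_i(x(s),y_c)-f_i(\bar x(s),y(s))\bigr)\leq c<R_i'(s)
  \qquad\text{for all } s\in[\sigma,\tau].
\]
Integrating over $[\sigma,\tau]$ and using (\ref{eq:weak}) for both
solutions, we obtain
\[
  \ell(z_i(\tau))-\ell(z_i(\sigma))\leq c(\tau-\sigma)
  <R_i(\tau)-R_i(\sigma).
\]
Since $\ell(z_i(\tau))=R_i(\tau)$, this gives
$R_i(\sigma)<\ell(z_i(\sigma))\leq\|z_i(\sigma)\|$, which contradicts
(\ref{eq:tube}). \qed

\section{The cases used in the algorithm}
\label{sec:cases}

\subsection{One block}

Take $d=1$ in case (B). Then $J$ is a number $l$ bounding
$\mu(\frac{\partial f}{\partial x})$ from above on
$[W_2]\times\{y_c\}$, and (\ref{eq:main}) becomes the estimate of
\cite[Lemma~11]{KZ},
\[
  \|x(t)-\bar x(t)\|\leq e^{l(t-t_0)}\|x_0-\bar x_0\|
  +C\,\frac{e^{l(t-t_0)}-1}{l}.
\]
For $l=0$ the fraction is read as $t-t_0$.

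\subsection{One-dimensional blocks}

Take $d=n$ in case (A), with the absolute value as the norm on each
block. Domination now means that on $[W_2]\times[W_y]$
\[
  J_{ii}\geq\frac{\partial f_i}{\partial x_i},\qquad
  J_{ij}\geq\left|\frac{\partial f_i}{\partial x_j}\right|
  \quad (i\neq j).
\]
This is the setting of \cite[Lemma~12]{KZ}. For $x_0=\bar x_0$ we get
the enclosure used in each step of the algorithm,
\[
  \bar x(t_0+h)\in x(t_0+h)+\prod_{i=1}^n[-D_i,D_i],\qquad
  D=\int_0^h e^{J(h-s)}C\,ds .
\]

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with earlier proofs}

The proof in \cite{KZ} has four steps.
\begin{enumerate}
\item The difference $z$ is shown to solve a linear equation whose
  matrix is an average of Jacobians. The bound on $\mu$ passes to the
  average by the convexity and continuity of $\mu$
  \cite[Thm.~6, Lemma~7]{KZ}.
\item Lebesgue's differentiation theory allows one to differentiate
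  the norms $\|z_i\|$ almost everywhere and to recover them from
  their derivatives \cite[Thms.~2, 3, Lemma~4]{KZ}.
\item The inequality $|z|'\leq J|z|+C$ is derived almost everywhere.
\item A comparison principle is proved for this system of
  inequalities. Steps 3 and 4 make up \cite[Lemma~8]{KZ}.
\end{enumerate}

The shortest route we know from the later literature shortens these
steps but keeps the plan. For one block and classical solutions it is
written out in \cite[Sec.~II-B]{HC}, with a closed convex hull of
Jacobians in step 1, Coppel's inequality in step 3 and a Gronwall
lemma for Dini derivatives in step 4. The weak pairings of \cite{DJB}
replace steps 1 and 3 by Lumer's equality and a formula for the
derivative of the norm along a curve. To reach Theorem~\ref{thm:main}
by either route one still needs step 2, because $y$ is measurable.
One also needs a vector form of step 4, such as the one based on the
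positivity of $e^{Jt}$ (see \cite[Prop.~A.5]{CK}).

In the proof above steps 1--3 do not occur. The functional is applied
before the mean value theorem, so a single Jacobian appears in place
of an average. The functional is fixed in time, so it commutes with
the integral in (\ref{eq:weak}), and the only functions
differentiated in time are the explicit radii $r$ and $R$. What
remains is one contact argument, of the kind by which step 4 alone is
proved in \cite{KZ}. It needs neither the positivity of $e^{Jt}$ nor
a final passage to the limit. The linear estimate
\cite[Lemma~8]{KZ}, in which $J$ may depend on time, is bypassed and
is not reproved here.

\subsection{Conditions (A) and (B) cannot be mixed}

In general one may not compute $C$ on $[W_1]$, as in (A), and $J$ at
$y_c$ only, as in (B). Take $f(x,y)=y(1+x)$, $[W_y]=[0,1]$, $y_c=0$,
$y\equiv1$ and $t_0=x_0=\bar x_0=0$. Then $x\equiv0$ and
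$\bar x(t)=e^t-1$, so we may take $[W_1]=\{0\}$ and
$[W_2]=[0,e^h-1]$. The mixed rule gives $C=1$, $J=0$ and the false
bound $e^t-1\leq t$. Thus in the recipe based on logarithmic norms in
\cite[Sec.~6.3]{KZ} the set $[W_1]$ should read $[W_2]$, as it does
in \cite[Lemma~11]{KZ}. For additive perturbations, $f(x,y)=g(x)+y$,
the two conditions coincide.

\begin{thebibliography}{BEFB}

\bibitem[AM]{AM} M.~Arcak, J.~Maidens, \emph{Simulation-based
reachability analysis for nonlinear systems using componentwise
contraction properties}, in: Principles of Modeling, Springer, 2018.

\bibitem[BEFB]{BEFB} S.~Boyd, L.~El~Ghaoui, E.~Feron,
V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and
Control Theory}, SIAM, 1994.

\bibitem[CK]{CK} A.~\'Cwiszewski, W.~Kryszewski, \emph{A spectral
approach to fixed points in product spaces}, arXiv:2610.22666.

\bibitem[D]{D} G.~Dahlquist, \emph{Stability and error bounds in the
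numerical integration of ordinary differential equations}, Kungl.
Tekn. H\"ogsk. Handl. Stockholm 130 (1959).

\bibitem[DJB]{DJB} A.~Davydov, S.~Jafarpour, F.~Bullo,
\emph{Non-Euclidean contraction theory for robust nonlinear
stability}, arXiv:2103.12263.

\bibitem[HC]{HC} A.~Harapanahalli, S.~Coogan, \emph{A linear
differential inclusion for contraction analysis to known
trajectories}, arXiv:2411.11587.

\bibitem[H]{H} G.~A.~Hewer, \emph{A generalization of an inequality
of Coppel}, Proc. Amer. Math. Soc. 44 (1974), 151--156.

\bibitem[KZ]{KZ} T.~Kapela, P.~Zgliczy\'nski, \emph{A Lohner-type
algorithm for control systems and ordinary differential inclusions},
arXiv:0712.0910. Statements and sections are cited from the arXiv
version.

\bibitem[L]{L} S.~M.~Lozinskii, \emph{Error estimate for numerical
integration of ordinary differential equations. I} (Russian), Izv.
Vyssh. Uchebn. Zaved. Mat. 1958, no.~5, 52--90.

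\bibitem[Lu]{Lu} G.~Lumer, \emph{Semi-inner-product spaces}, Trans.
Amer. Math. Soc. 100 (1961), 29--43.

\bibitem[RW]{RW} R.~M.~Redheffer, W.~Walter, \emph{Flow-invariant
sets and differential inequalities in normed spaces}, Applicable
Anal. 5 (1975), 149--161.

\bibitem[RWR]{RWR} G.~Reissig, A.~Weber, M.~Rungger, \emph{Feedback
refinement relations for the synthesis of symbolic controllers},
arXiv:1503.03715.

\bibitem[VHC]{VHC} M.~E.~Villanueva, B.~Houska, B.~Chachuat,
\emph{Unified framework for the propagation of continuous-time
enclosures for parametric nonlinear ODEs}, J. Global Optim. 62
(2015), 575--613.

\bibitem[V]{V} P.~Volkmann, \emph{Gew\"ohnliche
Differentialungleichungen mit quasimonoton wachsenden Funktionen in
topologischen Vektorr\"aumen}, Math. Z. 127 (1972), 157--164.

\bibitem[W]{W} W.~Walter, \emph{Differential and Integral
Inequalities}, Springer, 1970.

\bibitem[WZ]{WZ} D.~Wilczak, P.~Zgliczy\'nski, \emph{Self-consistent
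bounds method for dissipative PDEs}, arXiv:2502.09760.

\end{thebibliography}

\end{document}
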